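# Finite Drift-Ratio Rank Allows at Most Three Indices in Finitely Generated Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-rank drift-ratio (FRDR) models describe the influence of a scalar cause through $K$ coefficient functions and $K$ unspecified basis functions of the quantile level. We ask how much of this freedom survives when several causes share one basis. We consider smooth mechanisms that are finitely generated, a class that includes transformed low-rank quantile surfaces, exponential families, and finite mixtures of exponential families. For these mechanisms we prove that finite rank lets the conditional quantile curve vary locally in at most three directions. The bound does not depend on the rank, the basis, or the number of causes, and it is attained at every rank $K\ge3$. In the reverse direction it gives a rank lower bound with no parametric assumption. Suppose a scalar cause has four conditionally independent effects, and a $4\times4$ determinant of derivatives of the smooth forward log-likelihood is nonzero in the working region. Then the reverse rank is infinite for every smooth cause density with smooth reverse quantiles. A linear model shows that three effects do not suffice.

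## 1 Introduction

Functional causal models limit the ways in which a cause can change the distribution of its effect. Additive noise models (ANMs) and post-nonlinear models (PNLs) allow one index $a(X)$ (Hoyer et al., 2008; Zhang & Hyvärinen, 2009). Location–scale models (Immer et al., 2023) and post-nonlinear heteroscedastic noise models (PNL-HNMs), $Y=g\{a(X)+b(X)\varepsilon\}$, allow two. The indices may be arbitrary functions of a vector of parents, so these models can be placed at any node of a causal graph.

Anonymous (2026) unifies these classes for a scalar cause. If $Q(x,u)$ is the conditional quantile surface, the FRDR model requires the drift ratio $R=Q_x/Q_u$ to have rank at most $K$. Each increase in $K$ adds a free function of the cause. That paper also proves that the reverse rank exceeds any fixed bound, outside an exceptional set of cause densities.

We study the limits of both features beyond two variables. For $x\in\mathbb R^p$, the direct extension of the model is

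$$R_j(x,u):=\frac{Q_{x_j}(x,u)}{Q_u(x,u)}=\sum_{k=1}^K\alpha_{jk}(x)\phi_k(u),\qquad j=1,\dots,p. \tag{1}$$

The four classical models still have rank at most two. One might expect rank $K$ to accommodate $K$ indices, so that different parents could control location, scale, skewness and tail weight separately.

**Contributions.** We show that this expectation fails at four indices. A smooth, finitely generated mechanism of finite rank has index dimension at most three (Theorem 1). The basis in (1) is arbitrary. An explicit family attains the bound at every rank $K\ge3$ (Proposition 1). Without finite generation, the bound still holds for $K\le4$ and for polynomial or spline bases (Proposition 2).

We then remove the exceptional set from reverse-rank identifiability for a scalar cause with four effects. Under smoothness and a determinant condition on the forward mechanism, the reverse rank is infinite for every cause density. This holds when the effects split into two conditionally independent blocks, and also when the likelihood satisfies a finite polynomial differential system (Theorem 2). The corresponding statement for three effects is false (Proposition 3).

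## 2 Related work

Peters et al. (2014) carry additive-noise identifiability from pairs to graphs. Quantile partial effects (Chen et al., 2026) and low-rank quantile surfaces (LRQS; Kamimura & Pham, 2026) impose finite spans on other quantile-based fields. The FRDR theorem of Anonymous (2026) is bivariate and generic. We reuse its differential equation in Appendix C.

**The basis need not be polynomial or closed under brackets.** The closest mathematical results are two other bounds by three. Lie (1880) showed that a finite-dimensional Lie algebra of analytic vector fields on an interval has dimension at most three. Cerveau et al. (2007, Lemma 2.3) showed that if $dt+\sum_{k=0}^n t^k\omega_k$ is an integrable one-form, with the $\omega_k$ independent of $t$, then $\omega_k\wedge\omega_l=0$ for $k,l\ge2$. Their lemma gives our bound for polynomial bases, and their degree argument is the last step of our proof.

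Our contribution is the reduction from an arbitrary basis to that case. It uses the standard degeneration to leading terms (Eisenbud, 1995, §15.8). A change of coordinate would not suffice, as Appendix B.2 shows.

## 3 Models

### 3.1 Notation and regularity

Let $\mathcal X\subset\mathbb R^p$ be open and let $J\subset(0,1)$ be an open interval. We call $\mathcal X\times J$ the working region. Smooth means $C^\infty$.

**Assumption 1.** *Each conditional quantile surface considered is smooth on its working region, with $Q_u>0$.*

Write $V=\operatorname{span}\{R_j(x,\cdot):x\in\mathcal X,\ j\le p\}$ and $\operatorname{rank}R=\dim V$. If $V$ is finite-dimensional, it also contains every $x$-derivative of every $R_j$.

For functions of one variable, put $[a,b]=ab'-a'b$. Differentiating $Q_{x_j}=R_jQ_u$ in $x_i$ and equating mixed partials gives

$$\partial_{x_i}R_j-\partial_{x_j}R_i=[R_i,R_j]. \tag{2}$$

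This constraint is empty when $p=1$.

**Index dimension.** Let $d(x,u)$ be the dimension of the span of the Taylor series at $u$ of $R_1(x,\cdot),\dots,R_p(x,\cdot)$, and let $d(Q)=\max_{x,u}d(x,u)$.

If the drift ratio is analytic in $u$, then $d(x,u)$ is the rank of the derivative of $x\mapsto Q(x,\cdot)$. Near a point where this rank is maximal, the constant rank theorem gives $Q(x,u)=\widetilde Q(\theta(x),u)$, where $\theta$ consists of $d(Q)$ conditional quantiles. For merely smooth surfaces we must localize in $u$, because basis functions with disjoint supports act independently.

### 3.2 Finitely generated mechanisms

**Definition 1.** Let $y_0=Q(x_0,u_0)$. We call $Q$ *finitely generated at $(x_0,u_0)$* if there are a neighborhood $\mathcal U$ of $x_0$ and real functions $s_1,\dots,s_r$ on

$$\Sigma=\{x\in\mathcal U:Q(x,u_0)=y_0\}$$

such that every $\partial_u^kQ(\cdot,u_0)$, $k\ge1$, is a polynomial in $s_1,\dots,s_r$ on $\Sigma$. We call $Q$ *finitely generated* if this holds at every point.

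The $s_i$ need no regularity. One may equivalently use the derivatives $\partial_y^kf(y_0\mid\cdot)$, $k\ge0$, of the conditional density. Indeed, the derivatives of an inverse function are polynomials in those of the function and the reciprocal of its first derivative. The definition is also invariant under smooth output transformations $g$ with $g'>0$, since the derivatives of $g$ at $y_0$ are constants.

**Low-rank quantile surfaces.** Every smooth surface $Q=g\{\sum_{k=1}^r b_k(x)q_k(u)\}$ with $g'>0$ is finitely generated, with $s_k=b_k$. This covers the four classical models and linear quantile regression.

**Closed-form families.** Call a smooth function $w_1(x,y)$ *Noetherian in $y$* if it belongs locally to a finite list satisfying

$$\partial_yw_i=P_i(y;w_1,\dots,w_r), \tag{3}$$

where each $P_i$ is a polynomial in $w$ whose coefficients are smooth functions of $y$ alone.

This class contains all smooth functions of $x$ alone and of $y$ alone. Extending the list shows that it is closed under sums, products, reciprocals, exponentials, logarithms and antiderivatives in $y$.

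Repeated differentiation of (3) shows that a Noetherian density is finitely generated, with $s_i=w_i(\cdot,y_0)$. So is a surface $Q$ that is Noetherian in $u$. Examples include smooth finite-dimensional exponential families and their finite mixtures, with parameters depending smoothly but otherwise arbitrarily on $x$.

## 4 The index dimension of FRDR models

**Theorem 1.** *Suppose Assumption 1 holds and $Q$ is finitely generated. If $\operatorname{rank}R<\infty$, then $d(Q)\le3$.*

*Proof sketch.* Suppose $d(Q)\ge4$, and fix one conditional quantile at a generic level $u_0$. This leaves a three-dimensional family of Taylor polynomials of $Q(x,u_0+t)$. By finite generation, its Zariski closure has dimension at most $r$, whatever the degree of the polynomials.

On this closure, consider the vector fields whose drift ratio lies in $V$. After at most $r$ rounds of brackets, they generate a distribution closed under brackets. Its drift ratios lie in a finite-dimensional space that does not depend on the degree.

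Now rescale $t$ by $\epsilon$ and let $\epsilon\to0$. That space becomes a space of polynomials, and a valuation argument shows that the distribution keeps its dimension in the limit. For polynomials, degree counting bounds this dimension by two, a contradiction. The full proof is in Appendix A. □

**Proposition 1 (Sharpness).** *Let $n\ge1$ be an integer, and let $q$ be smooth with $q>0$ and $q'>0$. On any nonempty open set of $x=(a,b,c)$ with $a,b>0$, the surface*

$$Q(x,u)=c-\frac{b}{\{a+q(u)\}^{n}} \tag{4}$$

*is finitely generated, has rank $n+2$, and has $d(Q)=3$.*

Since $d(Q)\le\operatorname{rank}R$, the largest index dimension of a finitely generated rank-$K$ mechanism is exactly $\min(K,3)$. PNL and PNL-HNM attain it for $K=1,2$.

The bound also limits uniform approximation. Choose distinct levels $u_1,\dots,u_4\in J$, with Lagrange polynomials $\ell_1,\dots,\ell_4$. For small $\delta>0$,

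$$Q^*(x,u)=u+\sum_{j=1}^4x_j\ell_j(u)$$

is a linear quantile regression on $[-\delta,\delta]^4$.

**Corollary 1.** *Let $\mathcal X\supset[-\delta,\delta]^4$. Suppose $Q$ satisfies Assumption 1, is finitely generated, and has a finite-rank drift ratio that is analytic in $u$. Then*

$$\max_{x\in[-\delta,\delta]^4}\ \max_{j\le4}\ |Q(x,u_j)-Q^*(x,u_j)|\ge\delta .$$

The surface $Q(x,u)=u$, which ignores the causes, already attains this error.

**Proposition 2 (Without finite generation).** *Suppose Assumption 1 holds and $\operatorname{rank}R=K<\infty$.*

1. *We have $d(Q)\le(K+3)/2$. In particular, $d(Q)\le3$ when $K\le4$.*
2. *If $V$ consists of polynomials, or of splines with finitely many knots, then $d(Q)\le3$.*
3. *If $K=2$, then either $d(Q)\le1$, or $Q$ is locally a PNL-HNM wherever the Wronskian of a basis of $V$ is nonzero.*

Part 2 is the lemma of Cerveau et al. (2007) in our notation. Part 3 contrasts with the scalar case, where rank two is strictly weaker than PNL-HNM (Anonymous, 2026, Appendix D.2). Appendix B proves both propositions and the corollary.

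## 5 Identifiability without exceptional causes

Now let $X$ be a scalar cause with effects $Z=(Z_1,\dots,Z_p)$, and write $\kappa(x,z)=\log p_{Z\mid X=x}(z)$. Let $Q^\leftarrow(z,u)$ be the conditional quantile surface of $X$ given $Z=z$, with drift ratio $R^\leftarrow$ as in (1). For $k\le p$, define

$$\Delta_k(x,z)=\det\big[\partial_x^i\partial_{z_j}\kappa(x,z)\big]_{i,j=1}^k .$$

This determinant does not involve $p_X$. The condition $\Delta_1\ne0$ is the nondegeneracy condition of the bivariate theorem.

**Theorem 2.** *Let $Q^\leftarrow$ satisfy Assumption 1, and let $x_0=Q^\leftarrow(z_0,u_0)$ for some point of its working region. Suppose $\log p_X$ and $\kappa$ are smooth near $x_0$ and $(x_0,z_0)$, and $\Delta_4(x_0,z_0)\ne0$. Assume one of the following:*

*(a) $\kappa$ is Noetherian in $x$ near $(x_0,z_0)$;*

*(b) $Z$ splits into two blocks that are conditionally independent given $X$, each containing at least one of $Z_1,\dots,Z_4$.*

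*Then $\operatorname{rank}R^\leftarrow=\infty$.*

*Proof sketch.* Bayes' rule gives

$$\partial_u^2R_j^\leftarrow(z,u)=-\kappa_{xz_j}\{Q^\leftarrow(z,u),z\}\,Q_u^\leftarrow(z,u). \tag{5}$$

Hence $\Delta_4\ne0$ forces $d(Q^\leftarrow)\ge4$, whatever the cause density. Under (a), the reverse mechanism is finitely generated. Under (b), finite reverse rank would itself imply finite generation on an open set. In both cases Theorem 1 rules out finite rank. The full proof is in Appendix C. □

Case (b) places no parametric restriction on the mechanisms or the noise. Case (a) requires no conditional independence.

For example, take $Z=a(X)+\varepsilon$ in $\mathbb R^4$, with $a$ smooth and Gaussian noise of any nonsingular covariance. Then $\Delta_4$ is a nonzero multiple of the Wronskian of $a_1',\dots,a_4'$. If this Wronskian is nonzero on a dense set, the reverse rank is infinite on every working region, for every positive smooth cause density.

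**Proposition 3 (Fewer effects).** *Let $X$ be uniform on $(0,1)$ and let $Z_j=X+\varepsilon_j$, with $X$ and the noises mutually independent.*

1. *Let $p=3$, with noise densities $2e$ on $(0,1)$, $-2e$ on $(-1,0)$, and $3e^{-4}$ on $(1,\infty)$. On the working region $0<z_2<z_1<1$, $z_3>2$, $0<u<1$, conditions (a) and (b) hold and $\Delta_3\ne0$, but $\operatorname{rank}R^\leftarrow=3$.*
2. *Let $p=1$ and $P(\varepsilon_1>e)=e^{-1/L}$ for $e\ge1$, where $L\ge1$ is an integer. On the working region $z>2$, $0<u<1$, we have $\Delta_1\ne0$ and $\operatorname{rank}R^\leftarrow=L$.*

Thus four cannot be replaced by three in Theorem 2. With one effect, every finite reverse rank occurs for a nondegenerate linear ANM. Appendix D contains the computations.

## 6 Limitations and conclusion

**Limitations.** We have not proved Theorem 1 without finite generation. That case remains open for general bases with $K\ge5$. The results concern one basis shared by all conditioning variables, and do not cover a weaker model in which the basis for one parent varies with the other parents. All statements are about population quantities.

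**Conclusion.** Among finitely generated mechanisms, the progression from one index in PNL to two in PNL-HNM continues for exactly one more step. Higher rank supplies new three-index families but no fourth index. The same obstruction gives infinite reverse rank, with no exceptional cause densities, for four effects under the conditions of Theorem 2.

## A Proof of the index bound

### A.1 Regular quantile levels

The order of a nonzero power series is its lowest exponent. Linearly independent power series have a nonzero Wronskian. To see this, choose a basis of their span with distinct orders $o_i$. The lowest coefficient of the Wronskian is then a nonzero multiple of $\prod_{i<j}(o_j-o_i)$.

Let $W$ be a finite-dimensional space of smooth functions on $J$. Call $u$ *regular for $W$* if the space of Taylor series of $W$ at $u$ has a basis with orders $0,1,\dots,k-1$, for some $k\ge0$.

**Lemma 1.** *The regular levels contain a dense open subset of $J$.*

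*Proof.* Take any open subinterval, and choose a point in it at which the dimension $k$ of the space of Taylor series is largest. If $k=0$, the whole subinterval is regular.

Otherwise, choose $k$ elements of $W$ with independent Taylor series at that point. Their Wronskian is nonzero on a nonempty open subset of the subinterval. At each point of this subset, they have linear combinations of orders $0,\dots,k-1$. By maximality of $k$, these combinations span all the Taylor series. □

### A.2 An algebraic dimension bound

Let $E$ be a finite extension of a field $\mathbb C(y_1,\dots,y_N)$, where $y_1\ne0$. The $y_k$ need not be algebraically independent. Put $y(t)=\sum_{k=1}^Ny_kt^k$.

A derivation $\xi\in\operatorname{Der}_{\mathbb C}E$ acts on power series coefficientwise. Define

$$\omega(\xi)=\frac{\xi y(t)}{y'(t)}\pmod{t^{N+1}}.$$

This series has no constant term. The map $\omega$ is $E$-linear. It is injective because, in characteristic zero, a derivation that kills every $y_k$ vanishes on $E$.

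Since $\xi(\zeta y/y')=\xi\zeta y/y'-(\zeta y)(\xi y')/y'^2$, we have

$$\xi\,\omega(\zeta)-\zeta\,\omega(\xi)-\omega([\xi,\zeta])=[\omega(\xi),\omega(\zeta)]\pmod{t^{N+1}}. \tag{6}$$

Here $[\xi,\zeta]$ is the commutator. The bracket on the right is well defined modulo $t^{N+1}$ because both series are divisible by $t$.

**Lemma 2.** *Let $N\ge2n$, and let $e_k\in t^k+t^{k+1}\mathbb C[t]$ for $1\le k\le n$. Let $\mathcal D\subset\operatorname{Der}_{\mathbb C}E$ be an $E$-subspace closed under commutators. If $\omega(\mathcal D)\subset\operatorname{span}_E(e_1,\dots,e_n)$ modulo $t^{N+1}$, then $\dim_E\mathcal D\le2$.*

*Proof.* Write $\rho=\dim_E\mathcal D$.

**Treat the polynomial case.** Suppose $e_k=t^k$ and $\rho\ge3$. Then $\omega(\mathcal D)$ is a space of polynomials of degree at most $n$ in which at least three distinct positive degrees occur. Let $m$ be the largest. Choose $\xi,\zeta\in\mathcal D$ whose images have degrees $m$ and $l$, with $2\le l<m$.

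The left side of (6) has degree at most $m$. The right side has degree exactly $m+l-1$, and $m<m+l-1\le N$. This is a contradiction.

**Rescale the quantile level.** In the general case, adjoin an indeterminate $\epsilon$ and extend each derivation to $E'=E(\epsilon)$ by $\xi\epsilon=0$. The $E'$-span $\mathcal D'$ of $\mathcal D$ has dimension $\rho$ and is closed under commutators.

Put $\tilde y_k=\epsilon^{k-1}y_k$, so that $\tilde y(t)=y(\epsilon t)/\epsilon$. For $\xi\in\mathcal D'$,

$$\tilde\omega(\xi):=\frac{\xi\tilde y}{\tilde y'}=\epsilon^{-1}\omega(\xi)(\epsilon t)\in\operatorname{span}_{E'}(\tilde e_1,\dots,\tilde e_n)\pmod{t^{N+1}}, \tag{7}$$

where $\tilde e_k=\epsilon^{-k}e_k(\epsilon t)\in t^k+\epsilon\,t^{k+1}\mathbb C[\epsilon,t]$.

**Choose a valuation.** Let $A=\mathbb C[\epsilon,\tilde y_1,\dots,\tilde y_N,y_1^{-1}]$, and let $B$ be its integral closure in $E'$. The field $E'$ is finite over the fraction field of $A$. By Noether's finiteness theorem, $B$ is a finite $A$-module.

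The ring $E[\epsilon]$ contains $A$ and is integrally closed, so $B\subset E[\epsilon]$. In particular, $\epsilon$ is not a unit of $B$.

Let $\mathfrak p$ be a prime of $B$ minimal over $\epsilon B$. It has height one by Krull's principal ideal theorem. Since $B$ is normal, $O=B_{\mathfrak p}$ is a discrete valuation ring.

Denote its residue field by $\bar E$, and the residue of $\tilde y_k$ by $\bar y_k$. Because $B$ is finite over $A$, the field $\bar E$ is finite over $\mathbb C(\bar y_1,\dots,\bar y_N)$. Also $\bar y_1\ne0$, because $y_1$ is a unit of $A$.

**Reduce the derivations.** Let $\beta_1,\dots,\beta_h$ generate $B$ as a $\mathbb C$-algebra, and set

$$\Lambda=\{\xi\in\mathcal D':\xi\beta_i\in O\text{ for all }i\}.$$

By the product and quotient rules, $\Lambda$ consists exactly of those $\xi\in\mathcal D'$ with $\xi O\subset O$. It is therefore closed under commutators.

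The map $\xi\mapsto(\xi\beta_i)_i$ identifies $\Lambda$ with the intersection of $O^h$ and a $\rho$-dimensional subspace of $E'^h$. The quotient $O^h/\Lambda$ is torsion-free, hence free. Thus $\Lambda$ is a direct summand of rank $\rho$, and its image in $\bar E^h$ has dimension $\rho$.

Write $\epsilon=\gamma\pi^e$, where $\gamma$ is a unit, $\pi$ is a uniformizer and $e\ge1$. For $\xi\in\Lambda$, the equation $\xi\epsilon=0$ gives

$$\frac{\xi\pi}{\pi}=-\frac{\xi\gamma}{e\gamma}\in O.$$

So $\xi$ preserves $\pi O$ and induces a derivation $\bar\xi$ of $\bar E$. This derivation is determined by its values on the residues of the $\beta_i$. The induced derivations therefore form an $\bar E$-space $\bar{\mathcal D}$ of dimension $\rho$, closed under commutators.

**Pass to the limit.** For $\xi\in\Lambda$, the series $\tilde\omega(\xi)$ has coefficients in $O$ and reduces to $\bar\xi\bar y/\bar y'$. By (7), it equals $\sum_{k\le n}c_k\tilde e_k$ with $c_k\in E'$. Comparing the coefficients of $t,t^2,\dots,t^n$ in turn shows that every $c_k$ lies in $O$. Hence

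$$\frac{\bar\xi\bar y}{\bar y'}=\sum_{k\le n}\bar c_kt^k\pmod{t^{N+1}}.$$

The polynomial case applies to $\bar E$ and $\bar{\mathcal D}$, and gives $\rho\le2$. □

### A.3 Proof of Theorem 1

*Proof.* Suppose $\dim V<\infty$ and $d(Q)\ge4$.

**Choose the quantile level.** After relabeling, there is an $x_0$ such that $R_1(x_0,\cdot),\dots,R_4(x_0,\cdot)$ have independent Taylor series at some level. Their Wronskian is then nonzero on an open interval.

Define finite-dimensional spaces

$$V_1=V,\qquad V_{j+1}=V_j+\operatorname{span}[V_j,V_j].$$

By Lemma 1 and Baire's theorem, that interval contains a level $u_0$ that is regular for every $V_j$.

Freeze the coordinates $x_5,\dots,x_p$, which preserves finite generation. Shrink the neighborhood of $x_0$ in $\mathbb R^4$ so that the Wronskian at $u_0$ is nonzero throughout it.

For $v\in\mathbb R^4$, put $R_v=\sum_jv_jR_j(x,\cdot)$. The map taking $v$ to the derivatives of $R_v$ of orders $0,\dots,3$ at $u_0$ is an isomorphism. Consequently, the set $\Sigma$ in Definition 1 is a three-dimensional manifold, with

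$$T_x\Sigma=\{v:R_v(u_0)=0\}.$$

**Choose the Taylor degree.** Let $r\ge1$ be the number of generators in Definition 1. The Taylor series of $V_r$ at $u_0$ have a basis with orders $0,\dots,n$, where $n\ge3$. Set $N=2n$.

Let $U_j$ be the complex span, modulo $t^{N+1}$, of the Taylor series in $t=u-u_0$ of those elements of $V_j$ that vanish at $u_0$. Then $U_j+[U_j,U_j]\subset U_{j+1}$. Moreover, $U_r$ has a basis $e_1,\dots,e_n$ of the form required by Lemma 2.

**Form the algebraic family.** Let $\Phi:\Sigma\to\mathbb C^*\times\mathbb C^{N-1}$ send $x$ to the Taylor coefficients $(y_1,\dots,y_N)$ of $Q(x,u_0+t)-y_0$. By Definition 1, $\Phi(\Sigma)$ lies in the image of a polynomial map from $\mathbb C^r$. Its Zariski closure has dimension at most $r$.

Among the Zariski closures of $\Phi(\Sigma')$, for nonempty open $\Sigma'\subset\Sigma$, choose one that is minimal under inclusion and call it $M$. This variety is irreducible. Indeed, if $M=M_1\cup M_2$ with both sets proper and closed, then $\Sigma'\setminus\Phi^{-1}(M_1)$ is a nonempty open set mapped into $M_2$, contradicting minimality.

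Let $E=\mathbb C(y_1,\dots,y_N)$ be the function field of $M$. Then $\dim_E\operatorname{Der}_{\mathbb C}E=\dim M\le r$. Put

$$\mathcal D_1=\{\xi\in\operatorname{Der}_{\mathbb C}E:\omega(\xi)\in E\otimes U_1\}.$$

For $y$ in a nonempty Zariski-open subset of $M$, the dimension of $\mathcal D_1$ equals that of

$$\{\dot y\in T_yM:\ \dot y(t)/y'(t)\in U_1\bmod t^{N+1}\}. \tag{8}$$

This is because both spaces are kernels of one matrix of regular functions on $M$, taken over $E$ or evaluated at $y$.

The open subset contains a point $\Phi(x)$ with $x\in\Sigma'$. For $v\in T_x\Sigma$, the vector $\dot y=d\Phi(v)$ is tangent to $M$, and $\dot y/y'$ is the Taylor series of $R_v$ modulo $t^{N+1}$. This series lies in $U_1$ and determines $v$. Hence the space (8) has dimension at least three, and $\dim_E\mathcal D_1\ge3$.

**Close under brackets.** Let $\mathcal D_{j+1}$ be the $E$-span of $\mathcal D_j$ and its commutators. Derivations preserve $E\otimes U_j$, so (6) and induction give

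$$\omega(\mathcal D_j)\subset E\otimes U_j.$$

The dimensions of the $\mathcal D_j$ lie between $3$ and $r$, and the sequence is constant once two consecutive terms agree. Thus $\mathcal D_r$ is closed under commutators. Lemma 2 gives $\dim_E\mathcal D_r\le2$, which contradicts $\mathcal D_1\subset\mathcal D_r$. □

## B Details for the examples and further bounds

### B.1 Proof of Proposition 1

*Proof.* The surface (4) is Noetherian in $u$, and $Q_u=nbq'(a+q)^{-n-1}>0$. Its drift ratios are

$$R_a=\frac1{q'},\qquad R_b=-\frac{a+q}{nbq'},\qquad R_c=\frac{(a+q)^{n+1}}{nbq'}. \tag{9}$$

The numerators are polynomials in $q$ of distinct degrees, so $d(Q)=3$.

As $a$ ranges over an interval, the functions $(a+q)^{n+1}$ span all polynomials in $q$ of degree at most $n+1$. The rank is therefore $n+2$. □

### B.2 Why a change of coordinate is not enough

In a new coordinate $t(u)$, an element $\phi\in V$ becomes $t'\phi$, and brackets are preserved. We give a finitely generated three-index mechanism for which $V$ is not polynomial in any coordinate. For $0<a<b$, let

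$$Q=c+\log\frac{u+a}{u+b}+\frac{b-a}{a+b}\left(\frac a{u+a}+\frac b{u+b}\right),\qquad Q_u=\frac{(b-a)^3\,u}{(a+b)(u+a)^2(u+b)^2}.$$

The derivatives $Q_a,Q_b,Q_c$ are rational in $u$ and bounded at infinity, with poles of order at most two at $-a$ and $-b$. Only $Q_a$ has a double pole at $-a$, only $Q_b$ has one at $-b$, and $Q_c=1$. Hence $d(Q)=3$ and $V\subset\operatorname{span}(u^{-1},1,u,u^2,u^3)$. Equality holds because the functions $(u+a)^2(u+b)^2$ span all polynomials of degree at most four.

Bracketing with the element $\phi=u$ preserves $V$ and has eigenvalues $0,\pm1,\pm2$. Suppose $V$ consisted of polynomials in $t$, with largest degree $m$.

If $2\le\deg\phi<m$, bracketing with an element of degree $m$ would exceed degree $m$. If $\deg\phi=m$, so would bracketing with an element of degree in $[2,m)$, which exists since $\dim V=5$.

Thus $\phi=\lambda+\mu t$. Its eigenvalues on polynomials are $\mu(j-1)$ for $j\ge0$. These cannot include two positive and two negative values, a contradiction.

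### B.3 Proof of Corollary 1

*Proof.* Put $\theta_j(x)=Q(x,u_j)-u_j$. Suppose $\|\theta(x)-x\|_\infty\le\delta'<\delta$ on the cube.

For $\|w\|_\infty\le\delta-\delta'$, the map $x\mapsto x-\theta(x)+w$ sends the cube into itself. Brouwer's theorem gives a point with $\theta(x)=w$. The image of $\theta$ therefore has positive measure.

By Theorem 1 and analyticity in $u$, the Jacobian of $\theta$ has rank at most three everywhere. This contradicts Sard's theorem. □

### B.4 Proof of Proposition 2

*Proof.* **Part 1.** Let $d=d(x,u)\ge2$. Choose linear combinations of the $R_j(x,\cdot)$ whose Taylor series have orders $o_1<\dots<o_d$. By (2), their brackets lie in $V$. The bracket of the $i$th and $j$th, for $i\ne j$, has order $o_i+o_j-1$. The chain

$$o_1+o_2<\dots<o_1+o_d<o_2+o_d<\dots<o_{d-1}+o_d$$

gives $2d-3$ distinct orders, so $K\ge2d-3$.

**Part 2.** If $d(Q)\ge4$, the Wronskian of four drift ratios is nonzero on an open box. Shrink the box to avoid all knots. Let $m$ be the largest degree of any $R_j(x,\cdot)$ on the box, attained at $x_*$.

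The span of the $R_j(x_*,\cdot)$ contains elements of degrees $m$ and $l$, with $2\le l<m$. Their bracket has degree $m+l-1$. By (2), it has degree at most $m$, a contradiction.

**Part 3.** If $d(Q)=2$, two drift ratios at one point $x$ form a basis of $V$ and have a nonzero bracket. By (2), $V$ is a nonabelian two-dimensional Lie algebra. It therefore has a basis with $[\phi_1,\phi_2]=\phi_1$.

On an interval where this Wronskian is nonzero, change the sign of $\phi_1$ if necessary so that $\phi_1>0$. Put $q=\phi_2/\phi_1$. Then $q'=1/\phi_1$ and $R_j=(\alpha_j+\beta_jq)/q'$.

For the one-forms $\alpha=\sum_j\alpha_jdx_j$ and $\beta=\sum_j\beta_jdx_j$, equation (2) reads $d\beta=0$ and $d\alpha=\alpha\wedge\beta$. Locally, $\beta=d\log b$ with $b>0$. Then $d(b\alpha)=0$, so $b\alpha=da$.

The surface $Q_0=a+bq$ has the same drift ratios as $Q$. In the coordinates $(x,Q_0)$, every $x$-derivative of $Q$ therefore vanishes. Hence $Q=g\circ Q_0$ locally, with $g'>0$. □

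## C Proof of Theorem 2

*Proof.* Let $H(x,z)$ be the conditional distribution function of $X$ given $Z=z$. Near $(x_0,z_0)$, Bayes' rule gives

$$h:=H_x=\exp\{\eta(x)+\kappa(x,z)-\nu(z)\},$$

where $\eta=\log p_X$ and $\nu=\log p_Z$. Assumption 1 makes $H$ smooth, and hence also $\nu$.

**Bound the index dimension from below.** Differentiating $H\{Q^\leftarrow(z,u),z\}=u$ gives $R_j^\leftarrow=-H_{z_j}(Q^\leftarrow,z)$ and $Q_u^\leftarrow=1/h$. Therefore

$$\partial_uR_j^\leftarrow=\nu_{z_j}(z)-\kappa_{z_j}(Q^\leftarrow,z),$$

and one more derivative yields (5).

Wherever $\Delta_4\ne0$, the Taylor series in $x$ of $\kappa_{xz_1},\dots,\kappa_{xz_4}$ are independent. By (5), so are the Taylor series in $u$ of $R_1^\leftarrow,\dots,R_4^\leftarrow$. Thus $d(z,u)\ge4$ near $(z_0,u_0)$.

Suppose $\operatorname{rank}R^\leftarrow=L<\infty$. It suffices to show that $Q^\leftarrow$ is finitely generated on a nonempty open part of this neighborhood, since Theorem 1 then gives a contradiction.

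Under (a), the density $h$ is Noetherian in $x$, which completes the proof. Under (b), relabel so that

$$\kappa(x,z)=\kappa^A(x,z^A)+\kappa^B(x,z^B),$$

with $z_1$ in block $A$ and $z_2$ in block $B$.

**Differentiate along one effect.** This step is the calculation of Anonymous (2026, Appendix C.2). Write $\partial_1=\partial_{z_1}$ and set

$$S=-\partial_1H,\qquad S_j=\partial_1^jS,\qquad w=1/h,\qquad c=\partial_1\nu-\partial_1\kappa^A.$$

Then $\partial_1w=cw$ and $\partial_xS_j=P_j/w$, where $P_0=c$ and $P_{j+1}=\partial_1P_j-cP_j$.

With $\mathsf D=\partial_1+Sw\,\partial_x$, the chain rule gives

$$\partial_1^jR_1^\leftarrow=(\mathsf D^jS)(Q^\leftarrow,z).$$

We have $\mathsf DS_j=S_{j+1}+SP_j$ and $\mathsf D\partial_x^iw=\partial_x^i(cw)+Sw\,\partial_x^{i+1}w$. In particular,

$$\mathsf DS=S_1+cS,\qquad \mathsf D^2S=S_2+cS_1+2(\partial_1c)S+c_xS^2w.$$

Induction gives, for $j\ge2$,

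$$\mathsf D^jS=c_xS^jw^{j-2}\,\partial_x^{j-2}w+G_j. \tag{10}$$

Here $G_j$ is a universal polynomial in $S_0,\dots,S_j$, the derivatives of $c$ of order at most $j$, and the $\partial_x^iw$ with $i\le j-3$.

**Choose an open set.** Where $\Delta_4\ne0$, the function $c_x=-\kappa_{xz_1}$ cannot vanish on an $x$-interval. Since $S_x=c/w$, neither can $S$. Hence $c_xS\ne0$ on a dense open subset.

The same holds for the corresponding quantities formed with $z_2$. Let $\Omega$ be the intersection of these two subsets, and fix $(x_*,z_*)\in\Omega$.

**Generate the derivatives of the other block.** Hold $z^A=z_*^A$ fixed and let $z^B$ vary near $z_*^B$. All the functions $\partial_1^jR_1^\leftarrow(z,\cdot)$ lie in a space of dimension $L$. For each $z^B$, there are therefore $m\in\{3,\dots,L+3\}$ and numbers $\lambda_j$ with

$$\mathsf D^mS=\sum_{j<m}\lambda_j\,\mathsf D^jS$$

for all $x$ near $x_*$. By (10), this equation can be solved for $\partial_x^{m-2}w$.

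Each derivative of $c$ that occurs is a fixed function of $x$, plus possibly one of the numbers $\partial_1^i\nu(z)$. In particular, $1/c_x$ is a fixed function of $x$. Consequently, the finite list

$$S_0,\dots,S_m,\quad w,\dots,\partial_x^{m-3}w,\quad \frac1w,\ \frac1S,\quad \lambda_0,\dots,\lambda_{m-1},\quad \partial_1\nu,\dots,\partial_1^{m+1}\nu$$

satisfies a polynomial first-order system in $x$. Its coefficients are smooth functions of $x$, and the system depends on $z^B$ only through $m$.

Repeated differentiation expresses every $\partial_x^k\log w(x_*,z)$, $k\ge1$, as a polynomial in the values of this list at $x_*$. There are finitely many choices of $m$. We take the lists for all of them, extended by zero where unused, and add the indicator function of each choice. This gives one finite set of generators, all functions of $z^B$.

For $k\ge1$,

$$\partial_x^k\kappa^B(x_*,z^B)=-\partial_x^k\log w(x_*,z)-\eta^{(k)}(x_*)-\partial_x^k\kappa^A(x_*,z_*^A),$$

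and the last two terms are constants. Thus all these derivatives of $\kappa^B$ are polynomials in finitely many functions of $z^B$.

**Exchange the blocks.** The same argument with $z_2$ shows that all $\partial_x^k\kappa^A(x_*,z^A)$, $k\ge1$, are polynomials in finitely many functions of $z^A$. Adjoin $h(x_*,z)$ to the two sets of generators. By Bayes' rule, every $\partial_x^kh(x_*,z)$ is a polynomial in the resulting list, for all $z$ near $z_*$.

So $Q^\leftarrow$ is finitely generated at every point corresponding to $\Omega$, as required. □

## D Proof of Proposition 3

*Proof.* **Three effects.** On the stated region, the reverse density is proportional to

$$(z_1-x)(x-z_2)(z_3-x)^{-4},\qquad z_2<x<z_1.$$

Put $t=1/(z_3-x)$, and $t_j=1/(z_3-z_j)$ for $j=1,2$. In this variable, the density is proportional to $(t_1-t)(t-t_2)$ on $(t_2,t_1)$. If $q$ is the $\mathrm{Beta}(2,2)$ quantile function, then

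$$Q^\leftarrow(z,u)=z_3-\frac1{t_2+(t_1-t_2)q(u)}.$$

This is (4) with $n=1$ and parameters depending on $z$. The rank is at most three.

Also $\kappa_{xz_j}=\gamma_j(z_j-x)^{-2}$, with $\gamma=(1,1,-4)$. Thus $\Delta_3$ is a nonvanishing factor times the Vandermonde determinant of the distinct numbers $1/(z_j-x)$. By (5), the rank is at least three. The likelihood is Noetherian in $x$ and the effects are conditionally independent, so (a) and (b) hold.

**One effect.** For $z>2$, the reverse density is proportional to $(z-x)^{-1-1/L}$ on $(0,1)$, and $\Delta_1=-(1+1/L)(z-x)^{-2}\ne0$. With $t_0=z^{-1/L}$ and $t_1=(z-1)^{-1/L}$,

$$Q^\leftarrow(z,u)=z-\{t_0+(t_1-t_0)u\}^{-L}.$$

This is (4) with $n=L$, $q(u)=u$, $c=z$ and $a(z)=t_0/(t_1-t_0)$.

By (9), $R^\leftarrow(z,\cdot)$ is a polynomial of degree $L+1$. It vanishes at $u=0$ and $u=1$, because $Q^\leftarrow(z,0)=0$ and $Q^\leftarrow(z,1)=1$. Hence the rank is at most $L$.

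Its second derivative is a nonzero multiple of $\{a(z)+u\}^{L-1}$. Since $a$ is continuous and nonconstant, these functions span a space of dimension $L$. The rank is therefore exactly $L$. □
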